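# SUBDIFFERENTIAL VARIATIONAL PRINCIPLES FOR SET-VALUED MAPPINGS: ASPLUND ORDERS AND STRICTLY POSITIVE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subdifferential variational principle of Bao and Mordukhovich finds small Fréchet subgradients near approximate minimizers of set-valued mappings between Asplund spaces. We show that it holds for all epiclosed mappings quasibounded from below if and only if the domain is Asplund and the positive part of the dual ball of the range has a norm separable restriction to every separable subspace. This admits non-Asplund ranges such as $C^m[0,1]$, $m\ge1$, and Hölder spaces on $[0,1]$ with the pointwise order. In the same setting we prove that the multiplier can be chosen strictly positive, provided that a strictly positive functional exists and that nonincreasing sequences in the sections of the epigraph have lower bounds there. Under sequential domination and further assumptions stated below, we deduce the existence of Pareto minimizers from a Palais-Smale condition and obtain necessary conditions of the Arrow-Barankin-Blackwell type. Neither application needs the ordering cone to have interior points.

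**Keywords:** set-valued optimization, variational principles, Fréchet normals, ordered Banach spaces, strictly positive multipliers, separable reduction.

## 1 Introduction

We consider the *multiobjective problem*

$$\text{minimize } F(x)\ \text{ subject to }\ x\in X, \tag{1.1}$$

where $F\colon X\rightrightarrows Z$ acts between real Banach spaces, $X\ne\{0\}$, and $Z$ is ordered by a closed, convex, and pointed cone $K\ne\{0\}$. Thus $z_1\le z_2$ means $z_2-z_1\in K$. These assumptions remain in force throughout. Constraints enter through empty values of $F$.

For scalar functions on Asplund spaces, Mordukhovich and Wang [18] complemented Ekeland's principle [9] by a *subdifferential variational principle*. Bao and Mordukhovich [2, Theorem 3.5] extended it to (1.1) as follows; the terminology is recalled in Section 2, and their cone $\Theta$ is $-K$. Let *both $X$ and $Z$ be Asplund*. Let $F$ be epiclosed and quasibounded from below, and let it have the domination property with closed sets $\operatorname{Min}F(x)$. If $\xi\in K$ is a unit vector, $\lambda>0$, and $(x_0,z_0)$ is a strict approximate $\varepsilon\xi$-minimizer, then

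$$\|\bar x-x_0\|\le\lambda\ \text{ and }\ \widehat\partial F(\bar x,\bar z)\cap\frac{\varepsilon}{\lambda}\mathbb B^*\ne\emptyset\ \text{ for some }\ (\bar x,\bar z)\in\operatorname{gph}F. \tag{1.2}$$

Each element of $\widehat\partial F(\bar x,\bar z)$ comes with a *multiplier*, a positive functional on $Z$ of norm one.

This principle was refined in [3]. Related dual conditions were derived from nonconvex separation theorems by Zheng and Ng [21, 22] and by Cuong, Kruger, and Thao [7]. These works use Fréchet normals when both spaces are Asplund; in general Banach spaces the larger Clarke normal cones are used instead (see also [15]). The multipliers obtained are positive or nearly positive, so they may give zero weight to some of the objectives.

We improve the principle in two respects.

*First, we determine the spaces and cones for which it holds.* The Asplund property of $Z$ can be replaced by a separability property of the positive functionals alone, which we call an *Asplund order*. Conversely, if (1.2) holds for all epiclosed mappings quasibounded from below, then $X$ and the order must be Asplund (Theorem 3.6). For example, the principle is true for $Z=C^1[0,1]$ and false for $Z=C[0,1]$ with the pointwise orders, although the two spaces are isomorphic.

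*Second, we obtain strictly positive multipliers* whenever a strictly positive functional exists and $F$ has a sequential domination property (Theorem 3.2(ii)). That property holds for all mappings with weakly compact values. When $Z$ is $\mathbb R^m$, $\ell^p$, or $L^p[0,1]$ with $1<p<\infty$ and the usual order, it follows from the hypotheses of [2]. The closest results known to us concern sets: the Arrow-Barankin-Blackwell theorem [1], its infinite-dimensional forms discussed in [8], and the nonconvex version for Henig efficiency in [14].

Our theorem also needs no boundedness of $F$. For Asplund $Z$ this feature is in the spirit of [22], and we do not regard it as the main novelty.

The extremal principle used in [2] cannot be applied here. It fails in non-Asplund spaces, and its error terms may destroy strict positivity. We instead run an iteration of the Borwein-Preiss type [5] with perturbations built from positive functionals. For strict positivity the perturbations are chosen monotone, and then the iterates need not converge. We therefore adapt the separable reduction of Fabian [10] and Fabian and Ioffe [11] to a nonincreasing sequence whose lower bounds may all lie outside the separable subspace.

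Section 2 introduces the conditions on the order and on the mapping and prepares two tools. Section 3 contains the variational principle and its converse. Sections 4 and 5 apply it to the existence of Pareto minimizers and to necessary optimality conditions.

The symbols $\mathbb B$ and $\mathbb B^*$ denote closed unit balls, $d_E=d(\cdot,E)$ is the distance to a set $E$, and $\sigma_Q(v):=\sup_{v^*\in Q}\langle v^*,v\rangle$. We write $Q|_Y$ for the set of restrictions to a subspace $Y$ of the elements of $Q$. Products carry the sum norm, and their duals carry the maximum norm. A Banach space is *Asplund* if all its separable subspaces have separable duals.

## 2 Subdifferentials and ordering cones

The *Fréchet normal cone* to $E$ at $p\in E$ is

$$\widehat N(p;E):=\big\{v^*\,\big|\ \langle v^*,v-p\rangle\le o(\|v-p\|)\ \text{ for }v\in E\big\};$$

see [17]. Let $K^+$ be the cone of functionals nonnegative on $K$, and put $B^+:=K^+\cap\mathbb B^*$. A functional is *strictly positive* if it is positive on $K\setminus\{0\}$. Such functionals exist whenever $Z$ is separable.

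Put $\operatorname{epi}F:=\{(x,z)\mid z\in F(x)+K\}$. Following [2], the *Fréchet subdifferential* of $F$ is

$$\widehat\partial F(x,z):=\big\{x^*\,\big|\ (x^*,-z^*)\in\widehat N((x,z);\operatorname{epi}F)\ \text{ for some }z^*\in K^+,\ \|z^*\|=1\big\}.$$

We call such a $z^*$ a *multiplier* of $x^*$.

The mapping $F$ is *epiclosed* if $\operatorname{epi}F$ is closed, and *quasibounded from below* if $F(X)\subset r\mathbb B+K$ for some $r>0$. It has the *domination property* if $F(x)\subset\operatorname{Min}F(x)+K$ for all $x$, where $\operatorname{Min}$ denotes the set of minimal points. A pair $(x_0,z_0)\in\operatorname{gph}F$ is

- a *Pareto minimizer* if $z_0\in\operatorname{Min}F(X)$;
- a *weak minimizer* if $\operatorname{int}K\ne\emptyset$ and $z_0\notin F(X)+\operatorname{int}K$;
- an *approximate $\varepsilon\xi$-minimizer* if $z_0-\varepsilon\xi\notin F(x)+K$ for all $x\ne x_0$, and a *strict* one if this holds with some $\tilde\varepsilon\in(0,\varepsilon)$ in place of $\varepsilon$.

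**Definition 2.1 (Asplund orders).** *The order of $Z$ is* ASPLUND *if $B^+|_Y$ is norm separable for every separable subspace $Y\subset Z$.*

For weak* compact convex sets this condition is a known form of the Radon-Nikodým property [6, 19]. We use only the definition.

**Proposition 2.2 (examples of Asplund orders).**

(i) *If $Z$ is Asplund, then its order is Asplund. The converse holds if $K$ is normal.*

(ii) *Let $T$ be compact, and let $Z$ be a Banach space of continuous functions on $T$ that contains the constants. If the inclusion $J\colon Z\to C(T)$ is compact, then the pointwise order of $Z$ is Asplund.*

**Proof.** The first claim in (i) is clear. If $K$ is normal, Krein's theorem gives $Z^*=K^+-K^+$, and the converse follows.

In (ii), the inequalities $-\|z\|_\infty\mathbf 1\le z\le\|z\|_\infty\mathbf 1$ give $|\langle z^*,z\rangle|\le\|\mathbf 1\|_Z\|z\|_\infty$ for $z^*\in B^+$. By the Hahn-Banach theorem, $B^+$ lies in the image of a ball under the compact operator $J^*$. Hence it is norm separable. △

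By the Arzelà-Ascoli theorem, (ii) applies to $C^m[0,1]$ with $m\ge1$ and to $C^{0,\alpha}[0,1]$ with $0<\alpha\le1$. None of these spaces is Asplund. By (i), the usual orders of $C[0,1]$, $L^1[0,1]$, and $\ell^\infty$ are not Asplund.

The next property is a version, for fixed $x$, of the limiting monotonicity conditions in [2, 3].

**Definition 2.3 (sequential domination).** *The mapping $F$ is* SEQUENTIALLY DOMINATED *if, for each $x$, every nonincreasing sequence in $F(x)+K$ has a lower bound in $F(x)$.*

**Proposition 2.4 (sufficient conditions for sequential domination).** *The mapping $F$ is sequentially dominated in each of the following cases:*

(i) *For every $x$ there is a weakly compact set $A_x$ with $F(x)+K=A_x+K$.*

(ii) *$Z$ is reflexive, $K$ is normal, and $F$ is epiclosed and quasibounded from below.*

**Proof.** Let $(z_n)$ be nonincreasing in $F(x)+K$. It suffices to find a lower bound in $F(x)+K$. In (i), take a common point of the nested nonempty weakly compact sets $A_x\cap(z_n-K)$.

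In (ii), we have $b_n\le z_n\le z_1$ for a bounded sequence $(b_n)$, so $(z_n)$ is bounded by normality. Any weak cluster point $z$ is a lower bound of $(z_n)$. A finite convex combination of the $z_n$ dominates one of them and therefore belongs to the closed set $F(x)+K$. By Mazur's theorem, so does $z$. △

From now on $V:=X\times Z$ is ordered by $P:=\{0\}\times K$, and $W:=\mathbb B_{X^*}\times B^+$. By convex duality,

$$q(z):=d(z,-K)=\sigma_{B^+}(z),\qquad \omega(v):=d(v,-P)=\sigma_W(v).$$

Both functions are sublinear and nondecreasing. We call $E\subset V$ an *upper set* if $E+P=E$. For a nonempty upper set the function $d_E$ is nonincreasing, and hence

$$d_E(v)\le d_E(v')+\omega(v'-v). \tag{2.1}$$

Moreover, if $p'\le p$ are points of $E$, then

$$\widehat N(p;E)\subset\widehat N(p';E)\subset X^*\times(-K^+). \tag{2.2}$$

Indeed, $p'+h\in E$ implies $p+h\in E$, and $p'+P\subset E$.

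The first tool is the usual closing-off argument.

**Lemma 2.5 (separable determination of infima).** *Let $G_i\colon V^{m_i}\times\Omega_i\to\mathbb R$, where $\emptyset\ne\Omega_i\subset V^{n_i}$, be countably many functions. Suppose that each $G_i(v,y)$ is bounded from below in $y$ and Lipschitz in $v$ uniformly in $y$. Then any countable subset of $V$ lies in a closed separable subspace $Y$ such that*

$$\inf_{y\in\Omega_i}G_i(v,y)=\inf_{y\in\Omega_i\cap Y^{n_i}}G_i(v,y)\quad\text{for all } i \text{ and all } v\in Y^{m_i}.$$

**Proof.** Starting from the span of the given set, build separable subspaces $Y_1\subset Y_2\subset\cdots$ as follows. For each $i$ and each $v$ in a countable dense subset of $Y_n^{m_i}$, put into $Y_{n+1}$ the components of a minimizing sequence for $G_i(v,\cdot)$. Let $Y$ be the closure of $\bigcup_nY_n$. The two infima are Lipschitz in $v$ and agree on a dense subset of $Y^{m_i}$. △

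Let $Y\subset V$ be a subspace. We call $v^*\in V^*$ an *asymptotic supergradient* of $\psi\colon V\to\mathbb R$ *along $(v_n)$ on $Y$* if for every $\epsilon>0$ there are $\delta>0$ and numbers $o_n\to0$ such that

$$\psi(v_n+h)\le\psi(v_n)+\langle v^*,h\rangle+\epsilon\|h\|+o_n\quad\text{for all } n \text{ and all } h\in Y\cap\delta\mathbb B. \tag{2.3}$$

The second tool uses the classical locally uniformly rotund function of renorming theory. For the smoothing of convex functions whose subgradients form a separable set, see Tang [20]. We need a version for monotone sequences that may diverge.

**Lemma 2.6 (smoothing along monotone sequences).** *Let $Q\subset V^*$ be weak\* compact and convex, with $0\in Q$ and $Q|_Y$ norm separable. For every $\eta>0$ there is $\psi\colon V\to[0,\infty)$ with the following properties:*

(a) *$\sigma_Q\le\psi\le\sigma_Q+\eta$, and $\psi(v')-\psi(v)\le\sigma_Q(v'-v)$ for all $v,v'$.*

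(b) *If $\sigma_Q(v_{n+1}-v_n)\le0$ for all $n$, then $\psi$ has an asymptotic supergradient $v^*\in Q$ along $(v_n)$ on $Y$ such that $\langle v^*,v_n\rangle\ge\inf_k\psi(v_k)-\eta$ for all $n$.*

**Proof.** Write $\|u^*\|_Y$ for the norm of $u^*|_Y$, and let $(a_k^*)_{k\ge1}$ be dense in $Q$ for this seminorm. Choose $s>0$ so small that the convex weak* lower semicontinuous function

$$\theta(u^*):=s\sum_{k\ge1}2^{-k}\|u^*-a_k^*\|_Y^2$$

is at most $\eta$ on $Q$. Then $\psi(v):=\max_{u^*\in Q}\{\eta+\langle u^*,v\rangle-\theta(u^*)\}$ satisfies (a).

In (b), the functions $\phi_n(u^*):=\eta+\langle u^*,v_n\rangle-\theta(u^*)$ are weak* upper semicontinuous on $Q$ and nonincreasing in $n$. Their maxima $\psi(v_n)$ decrease to some $m\ge0$. The sets $\{u^*\in Q\mid\phi_n(u^*)\ge m\}$ are nested, nonempty, and compact, so they have a common point $v^*$. In particular, $\langle v^*,v_n\rangle\ge m-\eta$. Put $o_n:=\psi(v_n)-m$.

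Given $\epsilon>0$, pick $k$ with $\|v^*-a_k^*\|_Y<\epsilon/4$. Put $\nu:=s2^{-k}\epsilon^2/8$ and choose $\delta>0$ with $\delta\operatorname{diam}Q\le\nu$. Fix $h\in Y\cap\delta\mathbb B$ and $u^*\in Q$.

If $\|u^*-v^*\|_Y\le\epsilon$, then

$$\phi_n(u^*)+\langle u^*,h\rangle\le\psi(v_n)+\langle v^*,h\rangle+\epsilon\|h\|.$$

Otherwise $\|u^*-a_k^*\|_Y-\|v^*-a_k^*\|_Y>\epsilon/2$. Applying $A^2+B^2-2\big(\frac{A+B}2\big)^2=\frac12(A-B)^2$ to the $k$th term of $\theta$ and convexity to the others, we get

$$\phi_n(u^*)+\phi_n(v^*)\le2\phi_n\Big(\frac{u^*+v^*}2\Big)-\nu\le2\psi(v_n)-\nu.$$

Thus $\phi_n(u^*)\le\psi(v_n)+o_n-\nu$, and so $\phi_n(u^*)+\langle u^*,h\rangle\le\psi(v_n)+\langle v^*,h\rangle+o_n$. Maximizing over $u^*$ gives (2.3). △

## 3 Variational principles for mappings with ordered values

We begin with a Fermat rule for support functions on upper sets. It takes the place of the extremal principle.

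**Theorem 3.1 (Fermat rule on upper sets).** *Let $X$ and the order of $Z$ be Asplund. Let $E\subset V$ be a nonempty closed upper set, and let $Q\subset X^*\times K^+$ be weak\* compact and convex with $0\in Q$. Fix $a\in V$ and $\gamma\in(0,1)$, and put $c:=\inf_{v\in E}\sigma_Q(v-a)$.*

(i) *There are points $\bar p\le p$ in $E$ and functionals $v^*\in Q$ and $r^*\in\gamma\mathbb B^*$ such that*

$$-(v^*+r^*)\in\widehat N(\bar p;E),\qquad c-\gamma\le\langle v^*,p-a\rangle\le\sigma_Q(p-a)\le c+\gamma. \tag{3.1}$$

(ii) *Suppose that every nonincreasing sequence in $E$ has a lower bound in $E$, and let $w^*\in K^+$. Then in* (i) *we can also require that $r^*\in X^*\times(\kappa w^*+K^+)$ for some $\kappa>0$.*

**Proof.** We treat the two cases together. In (ii) we may assume that $\|w^*\|\le1$.

*Step 1: constants and a separable subspace.* Choose $N\ge1$ with $Q\subset NW$, and put

$$M:=N+1,\qquad\varepsilon_j:=2^{-j-1}\gamma\ \ (j\ge1),\qquad\eta_j:=4^{-j}\gamma/9\ \ (j\ge0).$$

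The set $S:=W-W$ is weak* compact, convex, and symmetric, and it contains $W$. Thus $|v|:=\sigma_S(v)$ is a continuous seminorm dominating $\omega$. By (2.1), $d_E$ is Lipschitz for $|\cdot|$. By the Asplund assumptions, $S|_Y$ is norm separable for every separable subspace $Y\subset V$.

Pick $p_0\in E$ with $\sigma_Q(p_0-a)\le c+\eta_0$. Define functions $\varrho,b$ and a countable family $\mathcal R$ of nonempty weak* compact convex sets as follows.

- In case (i), let $\varrho:=\|\cdot\|$, $b:=0$, and $\mathcal R:=\{\gamma\mathbb B^*\}$.
- In case (ii), let $\varrho:=\omega$ and $b(x,z):=\mu\beta(\langle w^*,z\rangle)$, where $\beta(t):=\log(1+e^t)$ and $\mu\in(0,\gamma/2]$ is so small that $b(p_0)\le\eta_0$. Let $\mathcal R$ consist of the sets $\gamma\mathbb B^*\cap\big(X^*\times(\kappa w^*+K^+)\big)$ with rational $\kappa\in(0,\gamma]$.

Lemma 2.5 gives a closed separable subspace $Y$ that contains $a$ and $p_0$ and determines the infima

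$$\inf_{y\in E}\|v-y\|,\qquad\inf_{y\in P}\|v+y\|,\qquad\inf_{y\in V}\big\{\varepsilon_j\|y\|+L|v-y|\big\}\quad(j,L\in\mathbb N), \tag{3.2}$$

as well as the infima over $\|h_i\|\le\rho_i$, $i=1,\dots,s$, of all the functions

$$G(v,u;h_1,\dots,h_s):=\sigma_Q\Big(u+\sum_{i=1}^s\alpha_ih_i\Big)+\sigma_R\Big(\sum_{i=1}^s\alpha_ih_i\Big)+\sum_{i=1}^s\alpha_i\Big(\frac{\|h_i\|}{k_i}+Md_E(v+h_i)\Big). \tag{3.3}$$

Here $R\in\mathcal R$, the numbers $s$ and $k_i$ are positive integers, and $\alpha_i\ge0$ and $\rho_i>0$ are rational. Put $E_0:=E\cap Y$, so that $d_E=d_{E_0}$ on $Y$.

*Step 2: the iteration.* Let $\psi_0$ be given by Lemma 2.6 for $(Q,\eta_0)$, and put $g_0:=\psi_0(\cdot-a)+b$. For $j\ge1$ we shall choose a set $Q_j$, let $\psi_j$ be given by Lemma 2.6 for $(Q_j,\eta_j)$, and put

$$g_j:=g_{j-1}+\psi_j(\cdot-p_{j-1}).$$

Write $m_j:=\inf_{E_0}g_j$ for $j\ge0$. We shall then find $p_j\in E_0$ with

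$$g_{j-1}(p_j)+\varepsilon_j\varrho(p_j-p_{j-1})<m_j+\eta_j. \tag{3.4}$$

In both cases we shall have $\sigma_{Q_j}\le\varepsilon_j\varrho$. Hence $\psi_j$ is $\varepsilon_j$-Lipschitz, and both $g_j$ and $g_{j-1}+\varepsilon_j\|\cdot-p_{j-1}\|$ are $M$-Lipschitz.

In case (ii), take $Q_j:=\varepsilon_jW$. Any $p_j\in E_0$ with $g_j(p_j)<m_j+\eta_j$ satisfies (3.4).

In case (i), the function $g_{j-1}$ is inductively Lipschitz for $|\cdot|$. Choose an integer Lipschitz constant $L_j\ge1$ of $g_{j-1}+Md_E$ for this seminorm, and take $Q_j:=\varepsilon_j\mathbb B^*\cap L_jS$. Then $g_j$ is again Lipschitz for $|\cdot|$. Furthermore,

$$\sigma_{Q_j}(v)=\inf_{y\in V}\big\{\varepsilon_j\|y\|+L_j|v-y|\big\},$$

since the right-hand side is a continuous seminorm whose linear minorants form $Q_j$. Take $p'\in E_0$ with $g_j(p')<m_j+\eta_j$. By (3.2) and $\sigma_{Q_j}\le\psi_j$, some $y\in Y$ satisfies

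$$g_{j-1}(p')+\varepsilon_j\|y-p_{j-1}\|+L_j|p'-y|<m_j+\eta_j.$$

The choice of $L_j$ yields

$$g_{j-1}(y)+\varepsilon_j\|y-p_{j-1}\|+Md_E(y)<m_j+\eta_j.$$

Since $d_E(y)=d_{E_0}(y)$, a point $p_j\in E_0$ with $\|p_j-y\|$ close enough to $d_E(y)$ satisfies (3.4).

Now $c\le m_0\le g_0(p_0)\le c+3\eta_0$. Together with (3.4) and $\psi_j\le\varepsilon_j\varrho+\eta_j$, this gives

$$g_j(p_j)\le m_j+3\eta_j\quad(j\ge0). \tag{3.5}$$

Consequently $m_j\le g_j(p_{j-1})\le m_{j-1}+3\eta_{j-1}+\eta_j$. Summing these inequalities, and also inserting them into (3.4), we obtain

$$m_j\le c+8\eta_0,\qquad\varrho(p_j-p_{j-1})\le4\eta_{j-1}/\varepsilon_j. \tag{3.6}$$

In particular, $\sum_j\varrho(p_j-p_{j-1})<\infty$.

*Step 3: a nonincreasing sequence.* By (3.2) we can write $p_j-p_{j-1}=e_j-\vartheta_j$ with $e_j\in Y$, $\vartheta_j\in P\cap Y$, and $\sum_j\|e_j\|<\infty$. In case (i) we take $\vartheta_j=0$. Put

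$$v_n:=p_n+\sum_{j>n}e_j\in Y.$$

Then $v_n-v_{n-1}=-\vartheta_n$ and $\|v_n-p_n\|\to0$. For $j\ge n$ we have $d_E(v_n)\le d_E(v_j)\le\|v_j-p_j\|$, so $v_n\in E_0$.

The sequence $(v_n)$ has a lower bound $\bar p\in E$: it is constant in case (i), and in case (ii) this is the assumption. Note that $\bar p$ need not belong to $Y$. By (3.5),

$$g_n(v_n)-m_n\to0. \tag{3.7}$$

Since $\sigma_Q(v_n-a)\le g_n(v_n)$, it follows from (3.6) that some term $p$ of the sequence $(v_n)$ satisfies $\sigma_Q(p-a)\le c+\gamma$.

*Step 4: an asymptotic normal on $Y$.* Apply Lemma 2.6(b) to $\psi_0$ along $(v_n-a)_n$ and to each $\psi_j$ along $(v_n-p_{j-1})_n$. Its hypothesis holds because $(v_n)$ is constant in case (i), while in case (ii) the sets $Q$ and $Q_j$ lie in $X^*\times K^+$. We get asymptotic supergradients $v_0^*\in Q$ and $v_j^*\in Q_j$. Since $\psi_0(v_n-a)\ge c$ for all $n$,

$$\langle v_0^*,p-a\rangle\ge c-\gamma. \tag{3.8}$$

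In case (i), put $b^*:=0$. In case (ii), the numbers $\langle(0,w^*),v_n\rangle$ decrease to a limit $t$, which is finite because $v_n\ge\bar p$. Put $b^*:=(0,\mu\beta'(t)w^*)$. As $\beta''$ is bounded, $b^*$ is an asymptotic supergradient of $b$ along $(v_n)$. Since $0<\beta'(t)<1$, in either case the functional

$$r_0^*:=b^*+\sum_{j\ge1}v_j^*$$

belongs to some $R\in\mathcal R$. Fix this $R$.

We claim that for each $k\in\mathbb N$ there are a rational $\delta_k>0$ and numbers $o_{k,n}$, tending to zero as $n\to\infty$, such that for all large $n$

$$\langle v_0^*+r_0^*,h\rangle+\frac{\|h\|}k+Md_E(v_n+h)\ge-o_{k,n}\quad\text{whenever } h\in Y\cap\delta_k\mathbb B. \tag{3.9}$$

Indeed, $g_n$ is $M$-Lipschitz and $d_E=d_{E_0}$ on $Y$, so

$$g_n(v_n+h)-g_n(v_n)+Md_E(v_n+h)\ge m_n-g_n(v_n)\quad(h\in Y).$$

The right-hand side tends to zero by (3.7). Choose $J$ with $\sum_{j>J}\varepsilon_j\le1/(4k)$, and let $n\ge J$. Estimate the increments of $b,\psi_0,\dots,\psi_J$ by (2.3) with $\epsilon=1/(2k(J+2))$. The remaining increments sum to at most $\|h\|/(4k)$, and $\|\sum_{j>J}v_j^*\|\le1/(4k)$. This proves (3.9).

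*Step 5: passage to the whole space.* We seek $(v^*,r^*)\in Q\times R$ such that

$$\langle v^*,p-a\rangle-(c-\gamma)\ge0,\qquad\langle v^*+r^*,h\rangle+\frac{\|h\|}k\ge0 \tag{3.10}$$

for all $k\in\mathbb N$ and all $h\in V$ with $\|h\|\le\delta_k$ and $\bar p+h\in E$. Such a pair has all the required properties.

Suppose that there is none. By weak* compactness, the first inequality and finitely many of the others, indexed by $(k_i,h_i)$ for $i=1,\dots,s$, have no common solution. Their left-hand sides map $Q\times R$ onto a compact convex subset of $\mathbb R^{s+1}$ that misses the nonnegative orthant. Strict separation gives $\alpha_0,\dots,\alpha_s\ge0$ such that, with $u:=\alpha_0(p-a)\in Y$,

$$\Gamma:=\sigma_Q\Big(u+\sum_{i=1}^s\alpha_ih_i\Big)+\sigma_R\Big(\sum_{i=1}^s\alpha_ih_i\Big)+\sum_{i=1}^s\alpha_i\frac{\|h_i\|}{k_i}<\alpha_0(c-\gamma).$$

By continuity we may take the $\alpha_i$ rational. Let $G$ be the function (3.3) with these data and $\rho_i:=\delta_{k_i}$.

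Since $v_n\ge\bar p$ and $E$ is an upper set, $v_n+h_i\in E$. Hence $\inf G(v_n,u;\cdot)\le\Gamma$ for every $n$. On the other hand, $v_n$ and $u$ belong to $Y$, so this infimum can be computed over vectors from $Y$. For such vectors use $v_0^*\in Q$, $r_0^*\in R$, (3.8), and (3.9) to get

$$\inf G(v_n,u;\cdot)\ge\alpha_0(c-\gamma)-\sum_{i=1}^s\alpha_io_{k_i,n}$$

for all large $n$. Letting $n\to\infty$ gives a contradiction. △

We can now prove the main result. We use Ekeland's principle [9] in the following form. If $\varphi\colon X\to(-\infty,\infty]$ is lower semicontinuous and bounded from below, $\varphi(x_0)<\infty$, and $\ell>0$, then some $u\in X$ satisfies

$$\varphi(u)+\ell\|u-x_0\|\le\varphi(x_0),\qquad\varphi(u)\le\varphi(x)+\ell\|x-u\|\quad(x\in X). \tag{3.11}$$

**Theorem 3.2 (subdifferential variational principle for Asplund orders).** *Let $X$ and the order of $Z$ be Asplund, and let $F\colon X\rightrightarrows Z$ be epiclosed. Take $\varepsilon,\lambda,\delta>0$, a unit vector $\xi\in K$, and $(x_0,z_0)\in\operatorname{epi}F$ such that*

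$$z_0-\varepsilon\xi\notin F(x)+K\quad\text{whenever }\ \|x-x_0\|\le\lambda. \tag{3.12}$$

(i) *There are $(\bar x,\bar z)\in\operatorname{gph}F$ and $x^*\in\widehat\partial F(\bar x,\bar z)$ with a multiplier $z^*$ such that*

$$\|\bar x-x_0\|<\lambda,\qquad d(\bar z,z_0-K)<\delta,\qquad\|x^*\|\le\frac\varepsilon\lambda\langle z^*,\xi\rangle+\delta. \tag{3.13}$$

(ii) *If $F$ is also sequentially dominated and $w^*\in K^+$, then we can require in addition that $z^*-\kappa w^*\in K^+$ for some $\kappa>0$. When $w^*$ is strictly positive, it follows that $z^*$ is strictly positive and $\bar z\in\operatorname{Min}F(\bar x)$.*

**Proof.** Consider the closed upper set $E:=\operatorname{epi}F\cap\big((x_0+\lambda\mathbb B)\times Z\big)$ and its sections $E_x:=\{z\mid(x,z)\in E\}$. Put $\ell:=\varepsilon/\lambda+\delta/2$ and $\eta:=\delta/24$.

We start with the standard scalarization along $\xi$ (see [13]),

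$$\varphi(x):=\inf\{t\in\mathbb R\mid z_0+t\xi\in E_x\}.$$

Its epigraph is the closed set $\{(x,t)\mid z_0+t\xi\in E_x\}$. Also $\varphi(x_0)\le0$, and $\varphi\ge-\varepsilon$ by (3.12). Take $u$ as in (3.11). Then $\varphi(u)\le0$ and $\|u-x_0\|\le\varepsilon/\ell<\lambda$. Choose $\tau>0$ with

$$2\tau<\delta,\qquad\|u-x_0\|+2\tau/\eta<\lambda, \tag{3.14}$$

and put $y(x):=z_0+\big(\varphi(u)-\ell\|x-u\|-\tau\big)\xi$. Then $y(x)\le z_0$ and $y(x)\notin E_x$ for every $x$.

Let $\pi$ be the lower semicontinuous envelope of $x\mapsto d(y(x),E_x)$, where $d(\cdot,\emptyset)=\infty$. Since $E$ is closed and $y$ is continuous, $\pi$ is positive everywhere. Moreover, $\pi(u)\le\tau$. A second application of Ekeland's principle gives $x_1$ such that

$$c:=\pi(x_1)\in(0,\tau],\qquad\|x_1-u\|\le\tau/\eta,\qquad\pi(x)+\eta\|x-x_1\|\ge c\quad(x\in X).$$

Define $a:=(x_1,y(x_1))$ and the weak* compact convex set

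$$Q:=\big\{(x^*,z^*)\,\big|\ z^*\in B^+,\ \|x^*\|\le\ell\langle z^*,\xi\rangle+2\eta\big\}.$$

With $\zeta(x,z):=z-y(x_1)+\ell\|x-x_1\|\xi$ we have

$$\sigma_Q\big((x,z)-a\big)=q\big(\zeta(x,z)\big)+2\eta\|x-x_1\|.$$

The triangle inequality gives $\zeta(x,z)\ge z-y(x)$. For $(x,z)\in E$ we therefore have $q(\zeta(x,z))\ge d(y(x),z+K)\ge\pi(x)$, and so

$$\sigma_Q\big((x,z)-a\big)\ge c+\eta\|x-x_1\|\quad\text{on }E. \tag{3.15}$$

By the definition of $\pi$, there are $(x_n',z_n')\in E$ with $x_n'\to x_1$ and $\|z_n'-y(x_n')\|\to c$. Thus $\inf_E\sigma_Q(\cdot-a)=c$.

Apply Theorem 3.1 with $\gamma:=\min\{c/7,\,1/4,\,\eta/(\ell+1)\}$, using its second part for assertion (ii). Write $p=(\bar x,z)$, $v^*=(x_1^*,z_1^*)$, and $\zeta:=\zeta(\bar x,z)$. By (2.2) we may lower $\bar p$ so that $\bar p=(\bar x,\bar z)\in\operatorname{gph}F$.

From (3.1) and (3.15) we get $\eta\|\bar x-x_1\|\le\gamma$ and $q(\zeta)\le c+\gamma$. Hence $\|\bar x-u\|\le2\tau/\eta$. Since $\bar z-z_0\le\zeta$, also $q(\bar z-z_0)\le2\tau$. By (3.14), the first two estimates in (3.13) hold. In particular, $E$ and $\operatorname{epi}F$ coincide near $\bar p$.

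Next, (3.1) and the definition of $Q$ give

$$c-\gamma\le\langle v^*,p-a\rangle\le\langle z_1^*,\zeta\rangle+2\eta\|\bar x-x_1\|\le\|z_1^*\|(c+\gamma)+2\gamma.$$

As $\gamma\le c/7$, it follows that $\|z_1^*\|\ge1/2$. Put $(x_2^*,z_2^*):=v^*+r^*$. Then $z_2^*\in K^+$ by (2.2), and

$$\|z_2^*\|\ge\tfrac14,\qquad\|x_2^*\|\le\ell\langle z_2^*,\xi\rangle+2\eta+(\ell+1)\gamma\le\ell\langle z_2^*,\xi\rangle+3\eta.$$

Thus $x^*:=-x_2^*/\|z_2^*\|$ belongs to $\widehat\partial F(\bar x,\bar z)$ with the multiplier $z^*:=z_2^*/\|z_2^*\|$, and

$$\|x^*\|\le\ell\langle z^*,\xi\rangle+12\eta\le\frac\varepsilon\lambda\langle z^*,\xi\rangle+\delta.$$

This proves (i).

In case (ii) we have $z_2^*\in\kappa w^*+K^+$, and normalization only changes $\kappa$. Finally, let $z^*$ be strictly positive and let $\bar z-k\in F(\bar x)$ with $k\in K$. Then $(\bar x,\bar z-tk)\in\operatorname{epi}F$ for $t\in[0,1]$. The normal inequality gives $\langle z^*,k\rangle\le0$, so $k=0$. △

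The following consequence contains [2, Theorem 3.5]. Its condition on $F(x_0)$ holds whenever $F$ is quasibounded from below, because $d(z_0-t\xi,K)\to\infty$ as $t\to\infty$.

**Corollary 3.3 (subgradients near strict approximate minimizers).** *Let $X$ and the order of $Z$ be Asplund, let $F$ be epiclosed, and let $\xi\in K$ be a unit vector. Let $(x_0,z_0)$ be a strict approximate $\varepsilon\xi$-minimizer with $z_0+\mathbb R\xi\not\subset F(x_0)+K$. Then* (1.2) *holds for every $\lambda>0$. The following refinements hold, and they can be combined:*

(a) *If $\xi\in\operatorname{int}K$, then $(\bar x,\bar z)$ can be chosen to be an approximate $\varepsilon\xi$-minimizer, with a subgradient $x^*$ and multiplier $z^*$ satisfying $\|x^*\|\le(\varepsilon/\lambda)\langle z^*,\xi\rangle$.*

(b) *If $F$ is sequentially dominated and a strictly positive functional exists, then the multiplier can be chosen strictly positive.*

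**Proof.** Let $\tilde\varepsilon<\varepsilon$ be given by strictness. Let $t_0\ge0$ be the largest number such that $z_1:=z_0-t_0\xi\in F(x_0)+K$. Then $z_1-\tilde\varepsilon\xi\notin F(X)+K$. Applying Theorem 3.2 to $(x_0,z_1)$ and $\tilde\varepsilon$ with $\delta\le(\varepsilon-\tilde\varepsilon)/\lambda$ gives (1.2) and (b).

For (a), take $s\in(0,1]$ with $\xi+s\mathbb B\subset K$ and use $\delta:=s(\varepsilon-\tilde\varepsilon)\min\{1,1/\lambda\}$. Since $\langle z^*,\xi\rangle\ge s$, the estimate for $x^*$ follows from (3.13). Also $\bar z\le z_1+(\varepsilon-\tilde\varepsilon)\xi$, so $\bar z-\varepsilon\xi\notin F(X)+K$. △

**Remark 3.4 (on sequential domination).** This assumption cannot be omitted from Theorem 3.2(ii). Take $Z=c_0$ with its usual order and $F(x)\equiv\mathbb B$. Then $F(x)+K=\{z\mid z_n\ge-1\text{ for all }n\}$ is closed, and (3.12) holds with $z_0=0$, $\xi=e_1$, and $\varepsilon=2$. But $\mathbb B$ has no minimal points, so no multiplier is strictly positive. We do not know whether, for general cones, the domination property with closed minimal sets can replace sequential domination there.

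We turn to the converse. The next lemma is a classical construction of a rough support function (compare [6, 19]), and we include its short proof. Rough norms were used to obtain variational characterizations of Asplund spaces in [12].

**Lemma 3.5 (rough support functions).** *Let $A_0$ be a weak\* compact subset of the dual of a Banach space, and suppose that $A_0|_Y$ is not norm separable for some separable subspace $Y$. Then there are a nonempty weak\* compact set $A\subset A_0$ and $\rho>0$ such that*

$$\limsup_{h\to0}\frac{\sigma_A(z+h)+\sigma_A(z-h)-2\sigma_A(z)}{\|h\|}\ge\rho\quad\text{for all }z. \tag{3.16}$$

**Proof.** The set $A_0|_Y$ is weak* compact and metrizable. For some $\rho>0$ it contains an uncountable set $T$ whose points are at mutual distances greater than $\rho$. After discarding countably many points, $T$ has no weak* isolated points. By Zorn's lemma there is a minimal weak* compact set $A\subset A_0$ such that $A|_Y$ is the weak* closure of $T$.

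Let $O$ be a nonempty relatively weak* open subset of $A$. By minimality, $(A\setminus O)|_Y$ is a proper closed subset of that closure, so it omits at least two points of $T$. Thus $O$ contains $a_1^*,a_2^*$ with $\|a_1^*-a_2^*\|>\rho$.

Given $t>0$, apply this to $O=\{a^*\in A\mid\langle a^*,z\rangle>\sigma_A(z)-t^2\}$. Choose $h$ with $\|h\|=t$ and $\langle a_1^*-a_2^*,h\rangle>\rho t$. The numerator in (3.16) then exceeds $\rho t-2t^2$. △

**Theorem 3.6 (characterization of the admissible spaces and orders).** *The following are equivalent:*

(a) *$X$ and the order of $Z$ are Asplund.*

(b) *Conclusion* (1.2) *holds for every epiclosed $F\colon X\rightrightarrows Z$ quasibounded from below, all $\varepsilon,\lambda>0$, all unit vectors $\xi\in K$, and all strict approximate $\varepsilon\xi$-minimizers $(x_0,z_0)$.*

*If a strictly positive functional exists, in particular if $Z$ is separable, these are also equivalent to:*

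(c) *Assertion* (b) *holds for those $F$ that in addition have the domination property and closed sets $\operatorname{Min}F(x)$.*

**Proof.** Corollary 3.3 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. We assume that (a) fails and construct a counterexample.

Fix a unit vector $\xi\in K$ and $e^*\in B^+$ with $\langle e^*,\xi\rangle>0$, taking $e^*$ strictly positive when possible. The function

$$\Psi(z):=d(z,K)+\exp(-\langle e^*,z\rangle)$$

is convex, continuous, and nonincreasing, with $\Psi(0)=1$. Hence $\Lambda:=\{z\mid\Psi(z)\le2\}$ is a closed convex neighborhood of $0$ contained in $3\mathbb B+K$. Let $L>0$ be a Lipschitz constant of its Minkowski gauge.

In both cases below we put

$$F(x):=\{z\mid\chi(x,z)\ge0\}\ \text{ if }\|x\|\le1,\qquad F(x):=\emptyset\ \text{ otherwise}.$$

The function $\chi$ will be continuous and nondecreasing in $z$, with $\chi(0,0)\ge0$ and $\chi(x,z)\le2-\Psi(z/r(x))$ for some Lipschitz function $r\colon\mathbb B_X\to[1,3]$. Then $\operatorname{gph}F=\operatorname{epi}F$ is closed and contains $(0,0)$, and $F(X)\subset3\Lambda\subset9\mathbb B+K$.

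When $e^*$ is strictly positive, $\chi(x,\cdot)$ will be strictly increasing. Since $\chi(x,z-t\xi)\to-\infty$ as $t\to\infty$, we then have $\operatorname{Min}F(x)=\{z\mid\chi(x,z)=0\}$ for $\|x\|\le1$. This set is closed, and each point of $F(x)$ dominates one of its points. So the counterexample will also violate (c).

*Case 1: $X$ is not Asplund.* Apply Lemma 3.5 to $A_0=\mathbb B_{X^*}$, and put

$$r:=2+\sigma_A,\qquad\chi(x,z):=2-\Psi(z/r(x)).$$

Then $F(x)=r(x)\Lambda$ on $\mathbb B_X$, and $(0,0)$ is a strict approximate $\varepsilon\xi$-minimizer for large $\varepsilon$.

Suppose that $x^*\in\widehat\partial F(\bar x,\bar z)$ with multiplier $z^*$ and $\|\bar x\|<1$. Then $-z^*$ is a nonzero normal at $\bar z$ to the convex neighborhood $F(\bar x)$ of $0$. Hence $s:=-\langle z^*,\bar z\rangle/r(\bar x)>0$. Testing the normal inequality at $\big(\bar x+h,\ r(\bar x+h)\bar z/r(\bar x)\big)$ gives

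$$\langle x^*,h\rangle+s\big(\sigma_A(\bar x+h)-\sigma_A(\bar x)\big)\le o(\|h\|).$$

Adding the inequalities for $h$ and $-h$ contradicts (3.16). Thus (1.2) fails for $\lambda=1/2$.

*Case 2: the order is not Asplund.* The set

$$A_0:=\Big\{\frac{z^*+e^*}{\langle z^*+e^*,\xi\rangle}\ \Big|\ z^*\in B^+\Big\}$$

is weak* compact, and its linear span contains $B^+$. So Lemma 3.5 applies. The resulting function $\sigma:=\sigma_A$ is Lipschitz with some constant $N$ and satisfies

$$\sigma(z+t\xi)=\sigma(z)+t\quad(t\in\mathbb R),\qquad\sigma(z+k)\ge\sigma(z)+\tfrac12\langle e^*,k\rangle\quad(k\in K).$$

Choose $u\in X$ and $u^*\in X^*$ with $\|u\|=\|u^*\|=\langle u^*,u\rangle=1$, and put

$$r(x):=2+\langle u^*,x\rangle,\qquad\chi(x,z):=\min\big\{2-\Psi(z/r(x)),\ \sigma(z)\big\}.$$

Since $\sigma(-t\xi)=-t$, the pair $(0,0)$ is a strict approximate $\varepsilon\xi$-minimizer for every $\varepsilon>0$.

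Let $x^*\in\widehat\partial F(\bar x,\bar z)$ with multiplier $z^*$ and $\|\bar x\|<1$. For $h\in Z$ put $\Delta(h):=\sigma(\bar z+h)-\sigma(\bar z)$ and $h':=h-\Delta(h)\xi$. Then $\|h'\|\le(1+N)\|h\|$ and $\sigma(\bar z+h')=\sigma(\bar z)\ge0$. By the choice of $L$, the point $(\bar x+L\|h'\|u,\ \bar z+h')$ belongs to $\operatorname{gph}F$ for small $h$.

With $s:=\langle z^*,\xi\rangle\ge0$ and $\alpha:=L(1+N)\|x^*\|$, the normal inequality gives

$$s\Delta(h)\le\langle z^*,h\rangle+\alpha\|h\|+o(\|h\|).$$

Adding this for $h$ and $-h$ and using (3.16), we get $s\rho\le2\alpha$. Using $\Delta(h)\ge-N\|h\|$ instead, we get $1=\|z^*\|\le sN+\alpha$. Therefore

$$\|x^*\|\ge\frac1{L(1+N)(1+2N/\rho)}.$$

Thus (1.2) fails for $\lambda=1/2$ and small $\varepsilon$. △

## 4 Existence of Pareto minimizers

Subdifferential Palais-Smale conditions yield weak minimizers in [2, Theorem 4.3] and relative Pareto minimizers in [3]. Pareto minimizers of finite-dimensional vector problems are treated in [16]. We use Theorem 3.2 to produce a compact level set. Pareto minimizers then follow from a compactness argument of a familiar kind; compare [4].

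**Definition 4.1 (Palais-Smale condition below a level).** *The mapping $F$ satisfies the* PALAIS-SMALE CONDITION BELOW $z_0$ *if a sequence $(x_k)$ has a convergent subsequence whenever there are $z_k\in F(x_k)$ and $x_k^*\in\widehat\partial F(x_k,z_k)$ with $\|x_k^*\|\to0$ and $d(z_k,z_0-K)\to0$.*

For mappings quasibounded from below, this follows from the condition in [2, Definition 4.2], which involves a larger subdifferential.

**Theorem 4.2 (existence of minimizers).** *Let $X$ and the order of $Z$ be Asplund. Let $F$ be epiclosed and satisfy the Palais-Smale condition below some $z_0\in F(X)$. Suppose that $z_0+\mathbb R\xi\not\subset F(X)+K$ for some unit vector $\xi\in K$.*

(i) *If $\xi\in\operatorname{int}K$, then $F$ has a weak minimizer $(\bar x,\bar z)$ with $\bar z\le z_0$.*

(ii) *If $F$ is sequentially dominated and has the domination property, then $F$ has a Pareto minimizer $(\bar x,\bar z)$ with $\bar z\le z_0$.*

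*If a strictly positive functional exists, then in* (ii) *it suffices to assume the Palais-Smale condition for subgradients with strictly positive multipliers.*

**Proof.** The level sets $\mathcal L(z):=\{x\mid z\in F(x)+K\}$ are closed and increase with $z$. Put

$$t_0:=\inf\{t\mid\mathcal L(z_0+t\xi)\ne\emptyset\}\in(-\infty,0],\qquad y_1:=z_0+t_0\xi.$$

Let $u_k\in\mathcal L(z_0+t_k\xi)$, where $t_0\le t_k\le0$ and $t_k\to t_0$. Apply Theorem 3.2 at $(u_k,z_0+t_k\xi)$ with $\varepsilon_k:=t_k-t_0+1/k$, $\lambda_k:=\sqrt{\varepsilon_k}$, and $\delta_k:=1/k$. For the last assertion of the theorem, use Theorem 3.2(ii). We get a sequence $(x_k)$ as in Definition 4.1 with $\|x_k-u_k\|\to0$. Hence $(u_k)$ has a convergent subsequence, and its limit lies in $\mathcal L(y_1)$. This shows that $\mathcal L(y_1)$ is nonempty. Taking $t_k\equiv t_0$ shows that it is compact.

For (i), take any $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar z\le y_1$. If $\bar z\in F(X)+\operatorname{int}K$, then $y_1-t\xi\in F(X)+K$ for small $t>0$, contrary to the choice of $t_0$.

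For (ii), let $(O_n)_{n\ge1}$ be a countable base of the compact metric space $\mathcal L(y_1)$. Given $y_n$, choose $y_{n+1}\le y_n$ such that $\mathcal L(y_{n+1})$ is nonempty and misses $O_n$, if this is possible. Otherwise put $y_{n+1}:=y_n$. By compactness there is $\bar x\in\bigcap_n\mathcal L(y_n)$. The two domination assumptions give $\bar z\in\operatorname{Min}F(\bar x)$ with $\bar z\le y_n$ for all $n$.

Let $z\in F(X)$ and $z\le\bar z$. If $\bar x\notin\mathcal L(z)$, then some $O_n$ contains $\bar x$ and misses $\mathcal L(z)$. In that case $z$ was an admissible choice at step $n$, so $\mathcal L(y_{n+1})$ misses $O_n$. This contradicts $\bar x\in\mathcal L(y_{n+1})$. Hence some $z'\in F(\bar x)$ satisfies $z'\le z\le\bar z$, and the minimality of $\bar z$ in $F(\bar x)$ gives $z=\bar z$. △

## 5 Necessary optimality conditions for constrained problems

Given a closed set $\Omega\subset X$, let $F_\Omega$ agree with $F$ on $\Omega$ and have empty values elsewhere. A pair $(\hat x,\hat z)\in\operatorname{gph}F_\Omega$ is a *local Pareto minimizer of $F$ on $\Omega$* if $\hat z\in\operatorname{Min}F(\Omega\cap U)$ for some neighborhood $U$ of $\hat x$.

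**Theorem 5.1 (sequential Fermat rule with strictly positive multipliers).** *Let $X$ and the order of $Z$ be Asplund, and suppose that a strictly positive functional exists. Let $F$ be epiclosed and sequentially dominated, and let $(\hat x,\hat z)$ be a local Pareto minimizer of $F$ on $\Omega$. Then there are $x_k\in\Omega$, $z_k\in\operatorname{Min}F(x_k)$, and $x_k^*\in\widehat\partial F_\Omega(x_k,z_k)$ with strictly positive multipliers such that*

$$x_k\to\hat x,\qquad d(z_k,\hat z-K)\to0,\qquad\|x_k^*\|\to0.$$

*If $F(\Omega)$ is relatively norm compact or $\dim Z<\infty$, then $z_k\to\hat z$.*

**Proof.** The mapping $F_\Omega$ is epiclosed and sequentially dominated. For large $k$, apply Theorem 3.2(ii) to it at $(\hat x,\hat z)$ with any unit vector $\xi\in K$, $\varepsilon=k^{-2}$, and $\lambda=\delta=k^{-1}$. This gives the required sequences.

Every norm cluster point $z$ of $(z_k)$ satisfies $z\le\hat z$ and $z\in F(\hat x)+K$, so $z=\hat z$. This settles the compact case.

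Now let $\dim Z<\infty$, and write $z_k=\hat z-\vartheta_k+e_k$ with $\vartheta_k\in K$ and $e_k\to0$. Suppose that $\|\vartheta_k\|\ge s>0$ along a subsequence. Then $\hat z-s\vartheta_k/\|\vartheta_k\|+e_k\in F(x_k)+K$. Passing to the limit along a further subsequence gives $\hat z-s\vartheta\in F(\hat x)+K$ for a unit vector $\vartheta\in K$. This contradicts the minimality of $\hat z$. △

**Remark 5.2 (comparison with density theorems).** Let $F(x)\equiv A$ for a compact convex set $A\subset Z$. Then each $z_k$ minimizes a strictly positive functional over $A$, so Theorem 5.1 reduces to the Arrow-Barankin-Blackwell theorem [1] for Asplund orders. Daniilidis, De Bernardi, and Miglierina [8] showed that norm density in that theorem fails for some weakly compact convex subset of $\ell^2$ with its usual order. Consequently, the one-sided estimate $d(\bar z,z_0-K)<\delta$ in Theorem 3.2(ii) cannot be replaced by $\|\bar z-z_0\|<\delta$, even when $(x_0,z_0)$ is an exact Pareto minimizer and $Z$ is a Hilbert space.

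## References

[1] ARROW, K.J., BARANKIN, E.W. and BLACKWELL, D. (1953) Admissible points of convex sets. In: *Contributions to the Theory of Games II*, Ann. of Math. Studies **28**, 87–91.

[2] BAO, T.Q. and MORDUKHOVICH, B.S. (2007) Variational principles for set-valued mappings with applications to multiobjective optimization. Research Report, 2007 Series #2, Department of Mathematics, Wayne State University.

[3] BAO, T.Q. and MORDUKHOVICH, B.S. (2010) Relative Pareto minimizers for multiobjective problems: existence and optimality conditions. *Math. Program.* **122**, 301–347.

[4] BORWEIN, J.M. (1983) On the existence of Pareto efficient points. *Math. Oper. Res.* **8**, 64–73.

[5] BORWEIN, J.M. and PREISS, D. (1987) A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **303**, 517–527.

[6] BOURGIN, R.D. (1983) *Geometric Aspects of Convex Sets with the Radon-Nikodým Property.* Lecture Notes in Math. **993**, Springer, Berlin.

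[7] CUONG, N.D., KRUGER, A.Y. and THAO, N.H. (2024) Extremality of families of sets and set-valued optimization. arXiv:2407.20473.

[8] DANIILIDIS, A., DE BERNARDI, C.A. and MIGLIERINA, E. (2024) ABB theorems: results and limitations in infinite dimensions. arXiv:2407.10509.

[9] EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

[10] FABIAN, M. (1989) Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin. Math. Phys.* **30**, No. 2, 51–56.

[11] FABIAN, M. and IOFFE, A.D. (2013) Separable reduction in the theory of Fréchet subdifferentials. *Set-Valued Var. Anal.* **21**, 661–671.

[12] FABIAN, M. and MORDUKHOVICH, B.S. (1998) Nonsmooth characterizations of Asplund spaces and smooth variational principles. *Set-Valued Anal.* **6**, 381–406.

[13] GÖPFERT, A., RIAHI, H., TAMMER, C. and ZĂLINESCU, C. (2003) *Variational Methods in Partially Ordered Spaces.* Springer, New York.

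[14] GÖPFERT, A., TAMMER, C. and ZĂLINESCU, C. (2004) A new ABB theorem in normed vector spaces. *Optimization* **53**, 369–376.

[15] HA, T.X.D. (2006) Variants of the Ekeland variational principle for a set-valued map involving the Clarke normal cone. *J. Math. Anal. Appl.* **316**, 346–356.

[16] KIM, D.S., MORDUKHOVICH, B.S., PHAM, T.-S. and TUYEN, N.V. (2021) Existence of efficient and properly efficient solutions to problems of constrained vector optimization. *Math. Program.* **190**, 259–283.

[17] MORDUKHOVICH, B.S. (2006) *Variational Analysis and Generalized Differentiation, I: Basic Theory.* Springer, Berlin.

[18] MORDUKHOVICH, B.S. and WANG, B. (2002) Necessary suboptimality and optimality conditions via variational principles. *SIAM J. Control Optim.* **41**, 623–640.

[19] NAMIOKA, I. (1987) Radon-Nikodým compact spaces and fragmentability. *Mathematika* **34**, 258–281.

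[20] TANG, W.-K. (1995) On Fréchet differentiability of convex functions on Banach spaces. *Comment. Math. Univ. Carolin.* **36**, 249–253.

[21] ZHENG, X.Y. and NG, K.F. (2005) The Fermat rule for multifunctions on Banach spaces. *Math. Program.* **104**, 69–90.

[22] ZHENG, X.Y. and NG, K.F. (2011) A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization. *SIAM J. Optim.* **21**, 886–911.
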